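# Exact Stationary Sampling Faster than Mixing: Finite Markov Chains with Restarts and a Known Transition Graph

Claude

*Autonomous unpublished manuscript*

Let $K$ be an unknown irreducible transition matrix on $s$ states whose nonzero off-diagonal entries are at least $p\le 1/2$, and suppose that a transition can be simulated from any chosen state. We ask how many simulated transitions are needed to generate an exactly stationary state, and how this number depends on what is known in advance. If the transition graph is known, $47s^2/p$ transitions suffice on average. No reversibility, mixing bound, or knowledge of $p$ is required. If instead only $p$ is known, $O(s^2\log(1/p)/p)$ transitions suffice. For $s\ge128$ and $p\le1/8$, both orders are best possible in the worst case, and the worst-case cost is exponential in $s$ if neither the graph nor $p$ is known, or if restarts are forbidden. The first algorithm repeatedly resamples a spanning tree from the observed transitions.

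Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Markov processes; I.6.8 [**Simulation and Modeling**]: Monte Carlo

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Bernoulli factory, initial transient, Markov chain tree theorem, metastability, perfect simulation

## 1. INTRODUCTION

The initial transient is at its worst when a system has several long-lived regimes. A queue with state-dependent rates may need a time exponential in its buffer size to pass from one regime to another, although none of its individual transitions is unlikely. No affordable warm-up then removes the effect of the starting state.

Asmussen, Glynn, and Thorisson [5] proved that simulation alone can produce an exactly stationary state of an irreducible chain with a known number $s$ of states. Their algorithm restarts the chain from states of its own choosing. In their Example 7.1 they observe that its run length improves a little if the chain is known to be a birth–death chain, though it remains superpolynomial. Information of this kind is often available, since the logic of a simulation program shows which transitions can occur even when their probabilities are intractable. This paper asks how much that information is worth.

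Later work on unknown chains ties the run length to the speed of the chain. Aldous [1] gave an approximate algorithm, and Lovász and Winkler [13] an exact one, with costs polynomial in hitting times. Propp and Wilson [19] reduced the cost of an exact sample to the order of the cover time for a single run, and to the order of the mean hitting time with restarts. For the queue above, all these quantities are exponentially large.

We show that knowledge of the transition graph removes the dependence on the speed of the chain. What remains is $s^2/p$, where $p$ is the smallest probability of a possible move. For approximate sampling a polynomial cost is to be expected, because small relative errors in the transition probabilities cause only small relative errors in the stationary distribution [17]. However, solving the estimated balance equations gives a biased answer. The task is to remove the bias completely, at the optimal order of cost and without knowing $p$.

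The closest earlier result is that of Fotakis, Kalavasis, and Tzamos [6] on exact sampling from pairwise comparisons. Their chains are reversible, and neighboring stationary probabilities have bounded ratios. They learn the target, reweight the chain to flatten it, and apply coupling from the past. On a path their bound is $\tilde O(s^5)$, and they note that monotonicity saves one factor of $s$. The reweighting relies on detailed balance. Our method does not, and in their model it uses $O(s^2)$ comparisons on a known path (Example 7.3).

The problem can also be viewed as a Bernoulli factory [11] for a rational function. General constructions for such functions are given in [14]. Polynomial costs have been obtained for other targets, including certain products of odds [20] and random vertices of polytopes with a prescribed mean [18].

Section 2 gives the definitions and shows that a sampler with no prior information is slow on every chain with a large mean hitting time. Section 3 treats a known graph, and Section 4 a known lower bound $p$. Section 5 shows that the run lengths obtained are optimal in the worst case. Section 6 discusses the results and applies them to unbiased estimation of small steady-state probabilities, and Section 7 contains examples. The two algorithms are verified where they are described. The remaining proofs are in the Appendix.

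## 2. SAMPLING WITH RESTARTS: DEFINITIONS AND BASIC THEORY

Let $S=\{1,\dots,s\}$ with $s\ge2$ known, and let $\mathscr M$ be the class of irreducible transition matrices on $S$. For $K\in\mathscr M$, write $\pi=\pi_K$ for the stationary distribution. The *transition graph* is
$$G(K)=\{(x,y):x\ne y,\ K_{xy}>0\},$$
and $p(K)$ is the smallest $K_e$ with $e\in G(K)$.

*Definition 2.1.* A *sampler* makes a sequence of *calls*. In each call it names a state $x$ and receives a fresh draw from $K(x,\cdot)$. After $N$ calls it stops and outputs a state $Z$. Its decisions are measurable functions of the earlier answers and of independent uniform r.v.'s. The sampler is *exact on* $\mathscr N\subseteq\mathscr M$ if, for each $K\in\mathscr N$, $N$ is a.s. finite and $Z$ has distribution $\pi_K$. Its *run length* at $K$ is $\mathbb E_KN$.

A *single-run* sampler is one that makes its first call at a given initial state and each later call at the preceding answer.

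As in [5], prior knowledge is expressed by the class on which exactness is required. For a strongly connected directed graph $G$ on $S$ without loops, and for $p>0$, put
$$\mathscr M(G)=\{K\in\mathscr M:G(K)\subseteq G\},\qquad \mathscr M_p=\{K\in\mathscr M:p(K)\ge p\}.$$

We first record what happens in the absence of such knowledge. Let $H(x,y)$ be the mean time to reach $y$ from $x$, with $H(y,y)=0$. Put $H(\pi,y)=\sum_x\pi_xH(x,y)$, and let $\kappa=\sum_y\pi_yH(\pi,y)$ be the mean hitting time.

THEOREM 2.1. *Suppose that a sampler is exact on $\mathscr M$. Then for every $K\in\mathscr M$ and all $y,z\in S$,*
$$\mathbb E_K[N\mid Z=y]\ge H(z,y)-H(\pi,y).$$
*Consequently, $\mathbb E_KN\ge\max_z\pi_zH(\pi,z)\ge\kappa/s$.*

A bound of this type is not surprising; compare the cover-time bound for single runs in [19]. It shows that the $O(\kappa)$ algorithm of [19] cannot be improved by more than a factor $O(s)$ on any chain unless the class is restricted.

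## 3. SIMULATION OF STATIONARY CHAINS WITH A KNOWN GRAPH

The following is the central result of the paper.

THEOREM 3.1. *For every strongly connected $G$ there is a sampler that is exact on $\mathscr M(G)$ and satisfies*
$$\mathbb E_KN\le 47s^2/p(K)\qquad\text{whenever }G(K)=G.$$

We prove a more general statement. Fix known weights $c_y\ge0$, not all zero, and let $\pi^c$ be the distribution proportional to $c_y\pi_y$. The choice $c\equiv1$ gives $\pi$, and the indicator of a set $F$ gives $\pi$ conditioned on $F$. Exactness for $\pi^c$ is defined as in Definition 2.1.

By a *tree* we mean a spanning tree $T\subseteq G$ whose $s-1$ edges are directed toward a root $\rho(T)$. For edge weights $w=(w_e)_{e\in G}$ and $A\subseteq G$, write $w^A=\prod_{e\in A}w_e$. Let $\mathbf 1_A$ be the indicator vector of $A$, and let $\mathbf 1=\mathbf 1_G$. With $c_T=c_{\rho(T)}$, define
$$\tau_y(w)=\sum_{T:\rho(T)=y}w^T,\qquad \Delta(w)=\sum_yc_y\tau_y(w)=\sum_Tc_Tw^T .$$
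The Markov chain tree theorem [2] states that $\pi_y$ is proportional to $\tau_y(K)$. It is therefore enough to generate a tree with distribution
$$\nu(T)=c_TK^T/\Delta(K)$$
and output its root. Trees with $c_T=0$ are ignored in the rest of this section.

The function $\eta\mapsto\Delta(K+\eta\mathbf 1)$ is a nonconstant polynomial with nonnegative coefficients. Hence there is a unique $\theta=\theta(K,G,c)>0$ with
$$\Delta(K+\theta\mathbf 1)=2\Delta(K). \tag{3.1}$$
Since $K+\mathbf 1\ge 2K$ on $G$, we have $\theta\le1$.

THEOREM 3.2. *Algorithm A below, which uses only $G$ and $c$, is exact for $\pi^c$ on $\mathscr M(G)$. Its run length at any $K\in\mathscr M(G)$ is at most $32s/\theta$.*

This implies Theorem 3.1, for every $c$. Indeed, if $G(K)=G$ then $K+\theta\mathbf 1\le(1+\theta/p(K))K$ on $G$. Thus $(1+\theta/p(K))^{s-1}\ge2$, which gives $\theta\ge p(K)\log 2/(s-1)$, and $32/\log2<47$.

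The construction has three steps. The first is to find a Markov chain on trees that preserves $\nu$ and can be simulated. A *round of intensity $n$* makes an independent Poisson($n$) number of calls at each state. Let $W_e$ be the number of transitions observed along $e$. The $W_e$ are independent Poisson($nK_e$) r.v.'s. The Poisson size-bias identity, applied to each edge of $T$, gives
$$\mathbb E[W^Tf(W)]=n^{s-1}K^T\,\mathbb Ef(W+\mathbf 1_T),\qquad f\ge0. \tag{3.2}$$

Given a tree $T$, run a round, add the edges of $T$ to the observed transitions, and select a new tree from the resulting multigraph. The transition probabilities are
$$P(T,T')=\mathbb E\,\frac{c_{T'}(W+\mathbf 1_T)^{T'}}{\Delta(W+\mathbf 1_T)},$$
where the denominator is at least $c_T>0$. By (3.2), with $0/0=0$,
$$\nu(T)P(T,T')=\frac1{\Delta(nK)}\,\mathbb E\,\frac{c_TW^T\,c_{T'}W^{T'}}{\Delta(W)} .$$
The right side is symmetric in $T$ and $T'$. Hence $\nu P=\nu$.

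The second step is a minorization, and this is where the graph is used. Since $\mathbf 1_T\le\mathbf 1$ for every tree,
$$P(T,T')\ge\mathbb E\,\frac{c_{T'}W^{T'}}{\Delta(W+\mathbf 1)}=\lambda\varphi(T'),\qquad \lambda=\lambda(n)=\mathbb E\,\frac{\Delta(W)}{\Delta(W+\mathbf 1)}, \tag{3.3}$$
where $\varphi$ is the probability distribution defined by the first equality.

PROPOSITION 3.1. *For all $n>0$, $\ \lambda(n)\ge\Delta(K)/\Delta(K+(2/n)\mathbf 1)>0$.*

To see this, note that $\Delta$ is affine in each variable, so that $\mathbb E\Delta(W+v)=\Delta(nK+v)$ for any fixed vector $v$. By (3.2),
$$\mathbb E[\Delta(W)\Delta(W+\mathbf 1)]=\sum_Tc_Tn^{s-1}K^T\,\Delta(nK+\mathbf 1+\mathbf 1_T)\le\Delta(nK)\,\Delta(nK+2\cdot\mathbf 1).$$
The Cauchy–Schwarz inequality gives
$$\Delta(nK)^2=(\mathbb E\Delta(W))^2\le\lambda\,\mathbb E[\Delta(W)\Delta(W+\mathbf 1)].$$
The proposition follows from these two inequalities and the homogeneity of $\Delta$.

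Thus, however slow the original chain may be, the tree chain regenerates with probability at least $1/2$ at every step once $n\ge2/\theta$. The third step is to identify the regenerations and to choose $n$, knowing neither $\lambda$ nor $\theta$.

**Algorithm A.** (Generating $Z$ with Distribution $\pi^c$ When $G(K)\subseteq G$)

1. Let $n\leftarrow1$.
2. Generate $W$ by a round of intensity $n$. With probability $\Delta(W)/\Delta(W+\mathbf 1)$, go to 3; else let $n\leftarrow2n$ and repeat 2.
3. Generate $T$ with probability proportional to $c_TW^T$.
4. Generate a new $W$ by a round of intensity $n$. Generate $T'$ with probability proportional to $c_{T'}(W+\mathbf 1_T)^{T'}$.
5. With probability
$$\frac{W^{T'}}{(W+\mathbf 1_T)^{T'}}\cdot\frac{\Delta(W+\mathbf 1_T)}{\Delta(W+\mathbf 1)},$$
let $Z\leftarrow\rho(T)$ and stop; else let $T\leftarrow T'$ and return to 4.

To verify exactness, condition on the value of $n$ with which step 2 is left. By (3.3), the tree of step 3 has distribution $\varphi$. From any $T$, the probability that steps 4 and 5 select $T'$ and stop is $\lambda\varphi(T')$. Hence the probability that they select $T'$ and continue is
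$$R(T,T')=P(T,T')-\lambda\varphi(T'),$$
and the rows of $R$ sum to $1-\lambda$. The final tree $T$ therefore has distribution $\lambda\sum_{m\ge0}\varphi R^m$. Iterating the identity $\nu=\nu P=\lambda\varphi+\nu R$ shows that this distribution is $\nu$.

It remains to bound the run length. Let $r_j=\prod_{i<j}(1-\lambda(2^i))$ be the probability that intensity $2^j$ is tried. If it is tried, it is retained with probability $\lambda(2^j)$, and step 4 is then executed $1/\lambda(2^j)$ times on average. These two factors cancel, so a premature choice of $n$ does no harm in expectation. Each round has conditional mean cost $ns$ given the past, and so
$$\mathbb E_KN=2s\sum_{j\ge0}2^jr_j .$$

Let $J$ be the least integer with $2^J\ge2/\theta$, so that $2^J<4/\theta$. Convexity and (3.1) give $\Delta(K+\eta\mathbf 1)\le(1+\eta/\theta)\Delta(K)$ for $0\le\eta\le\theta$. By Proposition 3.1, $1-\lambda(2^{J+i})\le1/(1+2^i)$ for $i\ge0$. Hence
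$$r_{J+i}\le b_i:=\prod_{0\le l<i}(1+2^l)^{-1},$$
and in particular step 2 terminates a.s. Since $2^{i+1}b_{i+1}=2(b_i-b_{i+1})$, we have $\sum_i2^ib_i=3$. Therefore $\sum_j2^jr_j\le2^J+3\cdot2^J<16/\theta$. This proves Theorem 3.2. □

*Remark 3.1.* By the matrix-tree theorem, each $\tau_y(w)$ is a determinant. A tree can be generated by choosing its root and then one outgoing edge at a time, with conditional probabilities that are ratios of determinants. Apart from the calls, each round thus needs a number of arithmetic operations polynomial in $s$.

*Remark 3.2.* Retaining the old object among fresh random material and then resampling is the idea of conditional sequential Monte Carlo [3]. A minorization for that method is proved in [4] and is used for exact sampling in [12], where the constant must be known. Obtaining a stationary state from a Doeblin minorization goes back to [5]. The use of the state just before a regeneration is from [15] and [8], and the retrospective test in step 5 is from [16]. What we add is the tree chain and its observable minorization (3.3).

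## 4. SIMULATION OF STATIONARY CHAINS WITH A KNOWN LOWER BOUND

Suppose now that the graph is unknown, but that every possible move is known to have probability at least $p$. A pilot simulation finds the graph with high probability, but never with certainty. The resulting error can be cancelled exactly.

THEOREM 4.1. *For every $0<p\le1/2$ there is a sampler that is exact on $\mathscr M_p$ and has run length at most $Cs^2\log(1/p)/p$ throughout $\mathscr M_p$, where $C$ is an absolute constant.*

A *$u$-coin* is an independent trial with probability $u$ of heads. We use the following theorem of Huber [9]. Given known constants $M>1$ and $0<\epsilon<1$, and $u$-coins with $u$ unknown and $Mu\le1-\epsilon$, one can generate an $Mu$-coin from at most $9.5M/\epsilon$ flips on average. Expected costs of nested procedures will be multiplied. This is legitimate because the decision to invoke a procedure is made before its fresh randomness is seen.

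Put
$$L=47s^2/p,\qquad b=p^{s-1}/(2s),\qquad \ell=\lceil\log_2(92s^2/b^3)\rceil .$$
For strongly connected $A\subseteq G(K)$, let $\mu_A$ be the stationary distribution of the chain in which moves outside $A$ are replaced by holding. For other $A\subseteq G(K)$, let $\mu_A$ be uniform on $S$. By Theorem 3.1, a draw from $\mu_A$ costs at most $L$ calls on average. Moreover,
$$\mu_A(y)\ge p^{s-1}/s=2b,\qquad y\in S. \tag{4.1}$$
In the strongly connected case this holds because some state has mass at least $1/s$, and $\mu_A(z)\ge p\mu_A(x)$ for $(x,z)\in A$.

Run one round of intensity $2\ell/p$, and let $\Gamma$ be the set of edges observed. The edges $e\in G(K)$ are missed independently, with probabilities $u_e^\ell$, where $u_e=\exp(-2K_e/p)<1/4$. Put
$$\omega_e=u_e^\ell/(1-u_e^\ell),\qquad I_e=(1+\omega_e)\,I(e\in\Gamma).$$
The $I_e$ are independent with mean 1. Consequently, the random signed measure
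$$\sigma_\Gamma=\sum_{A\subseteq G(K)}\ \prod_{e\in A}I_e\prod_{e\in G(K)\setminus A}(1-I_e)\ \mu_A$$
has mean $\mu_{G(K)}=\pi$. Only sets $A=\Gamma\setminus D$ with $D\subseteq\Gamma$ contribute, and expanding the products gives
$$\sigma_\Gamma=\mu_\Gamma+\sum_{\emptyset\ne B\subseteq\Gamma}\omega^B\sum_{D\subseteq B}(-1)^{|D|}\mu_{\Gamma\setminus D}. \tag{4.2}$$
This expression involves observed edges only. We show that it is a probability distribution, and that it can be sampled using fresh calls.

Let $\bar\omega=1/(2^\ell-1)$. Then
$$\omega_e=\sum_{j\ge1}2^{-j\ell}(2u_e)^{j\ell}=\bar\omega a_e,\qquad a_e=\mathbb E(2u_e)^{\ell Q},$$
where $\mathbb P(Q=j)=2^{-j\ell}/\bar\omega$ for $j\ge1$. A $u_e$-coin is obtained by making a Poisson($2/p$) number of calls at the initial state of $e$ and checking that $e$ is missed. By Huber's theorem, a $2u_e$-coin needs at most 38 of these on average.

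For $B\subseteq\Gamma$, an $a^B$-coin is obtained by drawing independent copies $Q_e$ of $Q$ and requiring $\ell Q_e$ heads from $2u_e$-coins for each $e\in B$. We stop at the first tail, so at most two such coins are flipped on average. The mean cost is at most $152/p\le L$.

Next let
$$\delta=\sum_{\emptyset\ne B\subseteq\Gamma}\bar\omega^{|B|}2^{|B|-1}=\tfrac12\big((1+2\bar\omega)^{|\Gamma|}-1\big).$$
By the choice of $\ell$, $2\bar\omega s^2\le b^3/23$. Since $e^x-1\le2x$ on $[0,1]$, it follows that $\delta\le b^3/23$.

Define distributions $\mu^+$ and $\mu^-$ by the following experiment. Choose a nonempty $B\subseteq\Gamma$ with probability $\bar\omega^{|B|}2^{|B|-1}/\delta$, and flip an $a^B$-coin. On tails, draw from $\mu_\Gamma$. On heads, draw from $\mu_{\Gamma\setminus D}$, where $D$ is a uniformly chosen subset of $B$, of even size for $\mu^+$ and of odd size for $\mu^-$. A draw from either distribution costs at most $2L$ calls on average. The contributions from tails cancel in the difference, so (4.2) becomes
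$$\sigma_\Gamma=\mu_\Gamma+\delta(\mu^+-\mu^-). \tag{4.3}$$
If $\Gamma$ is empty, then $\delta=0$ and $\mu^\pm$ are not needed.

Finally, we need a $b/g$-coin for $g=\mu_\Gamma(y)$. We use the construction in [12, Proposition 1]. By (4.1), $h=(1-g)/(1-b)$ is at most $1-b$. Huber's theorem therefore supplies an $h$-coin from at most $19/b$ draws from $\mu_\Gamma$ on average. Choose $k\ge0$ with probability $b(1-b)^k$, and require $k$ heads from $h$-coins. The success probability is $\sum_kb(1-g)^k=b/g$, and the mean cost is at most $19L/b^2$.

**Algorithm B.** (Generating $Z$ with Distribution $\pi$ When $p(K)\ge p$)

1. Generate $\Gamma$ by a round of intensity $2\ell/p$.
2. Generate $Y$ from $\mu_\Gamma$.
3. Flip in turn a $\delta/b$-coin, a $\mu^-(Y)$-coin, and a $b/\mu_\Gamma(Y)$-coin. At the first tail, let $Z\leftarrow Y$ and stop.
4. Generate $Z$ from $\mu^+$.

The second coin is obtained by comparing a draw from $\mu^-$ with $Y$. Given $\Gamma$, the probability that $Y=y$ and step 4 is reached is $\delta\mu^-(y)$. Thus $Z$ has conditional distribution (4.3), and its unconditional distribution is $\mathbb E\sigma_\Gamma=\pi$.

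Steps 3 and 4 together have mean cost at most
$$(\delta/b)(2L+19L/b^2+2L)\le23\delta L/b^3\le L.$$
The run length is therefore at most $2s\ell/p+2L$. Since $\ell=O(s\log(1/p))$, this proves Theorem 4.1. □

*Remark 4.1.* Making an accurate approximate sampler exact by a rarely invoked correction is a known device; see [7] and [18]. The difficulty here is that the error comes from edges that have not been seen. Formula (4.2) transfers the correction to those pilot outcomes in which they have been seen.

## 5. OPTIMALITY OF THE RUN LENGTHS

Birth–death chains already show that Theorems 3.1 and 4.1 cannot be improved. Let $\mathscr B_p$ be the class of $K\in\mathscr M_p$ whose transition graph consists exactly of the edges $(i,i+1)$ and $(i+1,i)$, $1\le i<s$. A sampler for $\mathscr B_p$ knows both the graph and $p$.

THEOREM 5.1. *Let $p\le1/4$, and let $K\in\mathscr B_p$ have $K_{i,i+1}=K_{i+1,i}=p$ for all $i$. Every sampler that is exact on $\mathscr B_p$ has $\mathbb E_KN\ge s^2/(146p)$.*

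The other bounds all hold at one chain. Put $a=\lfloor s/4\rfloor$ and define $K^\circ\in\mathscr B_p$ by
$$(K^\circ_{i,i+1},K^\circ_{i+1,i})=\begin{cases}(1/4,\,1/4),& i<a,\\ (p,\,1/4),& a\le i<s-a,\\ (1/4,\,p),& i\ge s-a.\end{cases}$$
Most of its stationary mass lies on $\{1,\dots,a\}$, but there is a deep and rarely visited well at $s$.

THEOREM 5.2. *Let $s\ge128$ and $p\le1/8$. The run length at $K^\circ$ is at least*

(a) *$a^2\log(1/(4p))/(8p)$ for every sampler that is exact on $\mathscr M_p$;*

(b) *$(4p)^{-a}$ for every sampler that is exact on $\mathscr M$;*

(c) *$(4p)^{-a}/32$ for every single-run sampler, started at $s$, that is exact on $\mathscr B_p$.*

These are worst-case results. The parameter $\theta$ also has a meaning for each individual chain, provided that all the targets $\pi^c$ are considered together. Let $\theta_*$ be the minimum of $\theta(K,G,c)$ over the $s$ choices of $c$ that are indicators of a single state. Since $\Delta=\sum_yc_y\tau_y$, we have $\theta(K,G,c)\ge\theta_*$ for every $c$.

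THEOREM 5.3. *For every strongly connected $G$ and every $K\in\mathscr M(G)$, there are weights $c$ such that every sampler that is exact for $\pi^c$ on $\mathscr M(G)$ has $\mathbb E_KN\ge1/(12s^2\theta_*)$.*

Algorithm A has run length at most $32s/\theta_*$ for all $c$. Hence $1/\theta_*$ determines the cost of the hardest target $\pi^c$, at every chain, up to a factor polynomial in $s$.

## 6. FURTHER DISCUSSION

For $s\ge128$ and $p\le1/8$, the smallest achievable worst-case run length over chains with $p(K)\ge p$ is as follows.

| Known in advance | Restarts | Run length |
|---|---|---|
| the graph, with or without $p$ | yes | $\Theta(s^2/p)$ |
| $p$ only | yes | $\Theta(s^2\log(1/p)/p)$ |
| neither | yes | $p^{-\Theta(s)}$ |
| the graph and $p$ | no | $p^{-\Theta(s)}$ |

The upper bounds in the last two rows follow from [19], since all mean hitting times are at most $sp^{-s}$.

The logarithm in the second row is a cost of exactness alone. A pilot round of intensity $\log(s^2/\epsilon)/p$ finds $G(K)$ with probability at least $1-\epsilon$. A draw from the resulting $\mu_\Gamma$ therefore achieves any fixed accuracy in $O(s^2/p)$ calls.

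In [5, Remark 3.2], exact sampling is related to unbiased estimation of $\pi$ by a random probability vector. The estimator used there is the point mass at the sampled state, which has a large relative error for rare states. The final tree of Algorithm A gives a much better one.

PROPOSITION 6.1. *Let $K\in\mathscr M_p$, $G=G(K)$, and $c\equiv1$. Let $T$ be the tree whose root Algorithm A outputs, let $W$ come from an independent round of intensity $n$, and put*
$$\hat\pi_y=\tau_y(W+\mathbf 1_T)/\Delta(W+\mathbf 1_T).$$
*Then $\hat\pi$ is a probability vector with $\mathbb E\hat\pi=\pi$, for every $n>0$. If $0<\epsilon\le1$ and $n\ge32(s/p)(\epsilon^{-2}+\log(1/p))$, then $\operatorname{Var}\hat\pi_y\le\epsilon^2\pi_y^2$ for all $y$.*

In other words, adding one suitably distributed tree to the observed transition counts makes the solution of the empirical balance equations exactly unbiased.

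Two limitations should be noted. The algorithms make calls at all states and compute determinants, so they are intended for state spaces that can be listed. Also, the weights in Theorem 5.3 depend on $K$. For the single target $\pi$ we have proved worst-case optimality, and not optimality at each chain.

## 7. EXAMPLES

*Example 7.1.* For the birth–death chain with all nonzero entries $1/2$ and $s=1024$, the run length tabulated in [5] is $1.7\cdot10^{17}$. Theorem 3.1 gives less than $10^8$. The algorithm of [19] is also polynomial for this chain. The two methods separate at $K^\circ$. With $s=1024$ and $p=1/8$, Algorithm A needs fewer than $4\cdot10^8$ calls on average. By Theorem 5.2(b), every sampler that is exact on all irreducible chains needs at least $2^{256}$.

*Example 7.2.* Consider two queues in tandem, each holding at most $m$ customers, with at most one arrival, transfer, or departure per step. The probabilities of these events may depend on the state in an unknown way. This chain is not reversible. If every event permitted by the buffers has probability at least $p$, Algorithm A generates a stationary state in at most $47(m+1)^4/p$ calls on average. Taking $c$ to be an indicator, the same bound holds for the stationary distribution conditioned on a full second buffer, however rare that event is.

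*Example 7.3.* In the model of [6], each observation is a random pair $\{x,y\}$ together with a winner, which is $y$ with probability $\pi_y/(\pi_x+\pi_y)$. Record it as a transition from the loser to the winner. The probabilities of these records are the off-diagonal entries of a chain with stationary distribution $\pi$.

A Poisson($n$) number of observations supplies the counts $W$ for a whole round. If the graph of possible pairs is known and connected, Algorithm A therefore uses at most $32/\theta$ observations on average. Suppose that the pair is a uniformly chosen edge of a path, and that neighboring values of $\pi$ differ by at most a factor $\phi$. Every edge then has probability at least $1/((s-1)(1+\phi))$, and the expected number of observations is at most $47(1+\phi)s^2$.

## 8. APPENDIX: PROOFS

We use two standard change-of-measure inequalities; for the second, compare [10]. Suppose that a sampler stops a.s. under $K$ and under $K'$, with output distributions $\mu$ and $\mu'$. Let $\Lambda$ be the product of $K'_{xy}/K_{xy}$ over its calls, where $x$ is the state named and $y$ the answer. Condition on the uniform r.v.'s and sum over the finite sequences of answers that are possible under $K$. This gives
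$$\mu'(y)\ge\mathbb E_K[\Lambda;Z=y]. \tag{8.1}$$

Suppose also that $K'_{xy}>0$ whenever $K_{xy}>0$, and that $\mathbb E_KN<\infty$. By (8.1) and Jensen's inequality,
$$-\mathbb E_K[\log\Lambda;Z=y]\ge\mu(y)\log(\mu(y)/\mu'(y)).$$
Let $N_x$ be the number of calls at $x$, and write $\mathrm D$ for relative entropy. Summing over $y$ and applying Wald's identity, we obtain
$$\sum_x\mathbb E_KN_x\ \mathrm D\big(K(x,\cdot)\,\|\,K'(x,\cdot)\big)\ge \mathrm D(\mu\,\|\,\mu'). \tag{8.2}$$
In proving the lower bounds we may assume that the run length in question is finite.

PROOF OF THEOREM 2.1. For $0<\eta<1$, let $K'$ follow $K$ with probability $1-\eta$ and jump to $z$ with probability $\eta$. Write $\pi'$ for its stationary distribution. Then $\Lambda\ge(1-\eta)^N\ge1-\eta N$, so (8.1) gives
$$1-\pi'_y/\pi_y\le\eta\,\mathbb E_K[N\mid Z=y].$$

Let $h_y(x)=H(x,y)$. Since the mean return time to $y$ is $1/\pi_y$,
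$$h_y(x)-Kh_y(x)=1-I(x=y)/\pi_y. \tag{8.3}$$
Stationarity of $\pi'$ gives $\pi'h_y=(1-\eta)\pi'Kh_y+\eta h_y(z)$. Integrating (8.3) with respect to $\pi'$, we find
$$1-\pi'_y/\pi_y=\eta\,\big(h_y(z)-\pi'Kh_y\big).$$
As $\eta\downarrow0$ we have $\pi'\to\pi$, and hence $\pi'Kh_y\to H(\pi,y)$. This proves the first assertion.

By (8.3), the function $\sum_y\pi_yh_y$ is harmonic for $K$, and is therefore constant. Thus $\sum_y\pi_y(H(z,y)-H(\pi,y))=0$, and
$$\mathbb E_KN\ge\sum_{y\ne z}\pi_y\big(H(z,y)-H(\pi,y)\big)=\pi_zH(\pi,z).$$
Averaging over $z\in S$ gives the bound $\kappa/s$. □

PROOF OF THEOREM 5.1. Obtain $K'\in\mathscr B_p$ by raising each upward probability to $p(1+1/s)$ at the expense of holding. In each row at most two entries change, each by $p/s$, and both remain at least $p$. Bounding relative entropy by the $\chi^2$-divergence gives
$$\mathrm D\big(K(x,\cdot)\|K'(x,\cdot)\big)\le2p/s^2.$$

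Here $\pi$ is uniform and $\pi'_y$ is proportional to $e^{\alpha y}$, where $\alpha=\log(1+1/s)\ge1/(s+1)$. If $Y$ is uniform on $S$, symmetry gives
$$\mathrm D(\pi\|\pi')=\log\mathbb E\cosh\big(\alpha(Y-\mathbb EY)\big)\ge\log\Big(1+\frac{\alpha^2(s^2-1)}{24}\Big)\ge\log\frac{73}{72}\ge\frac1{73}.$$
Now apply (8.2). □

PROOF OF THEOREM 5.2. Write $K=K^\circ$, $\gamma=4p\le1/2$, and $A=\{1,\dots,a\}$. The ratio $\pi_{i+1}/\pi_i$ equals $1$, $\gamma$, and $1/\gamma$ on the three segments. Since $s-3a\ge1$, the mass outside $A$ is at most $2\pi_1\sum_{j\ge1}\gamma^j\le2\pi_1$. Hence
$$\pi(A)\ge1/2,\qquad \pi_{s-a}=\gamma^a\pi_s. \tag{8.4}$$

(a) Fix $x\in A$. Obtain $K'\in\mathscr M_p$ by adding a move from $x$ to $s$ with probability $p$, taken from $K_{xx}\ge1/2$. Only row $x$ changes, and
$$\mathrm D\big(K(x,\cdot)\|K'(x,\cdot)\big)=K_{xx}\log\frac{K_{xx}}{K_{xx}-p}\le2p .$$
Balance of the stationary flow of $K'$ across the cut between $i$ and $i+1$ reads
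$$\pi'_{i+1}K_{i+1,i}=\pi'_iK_{i,i+1}+p\pi'_x\,I(i\ge x).$$

The equations with $i<a$ give $\pi'_y\le a\pi'_x$ for all $y\in A$. The equation with $i=s-a-1$ gives $\pi'_{s-a}\ge\gamma\pi'_x$. Those with $i\ge s-a$ give $\pi'_s\ge\gamma^{-a}\pi'_{s-a}$. Since $\pi'_s\le1$, we conclude that $\pi'(A)\le a^2\gamma^{a-1}$.

Coarsening to $A$ and its complement, and using (8.4), we obtain
$$\mathrm D(\pi\|\pi')\ge\pi(A)\log\frac1{\pi'(A)}-\log2\ge\frac{a-1}2\log\frac1\gamma-\log(2a)\ge\frac a4\log\frac1\gamma .$$
The last step holds because $a\ge32$ and $\gamma\le1/2$. By (8.2), $\mathbb E_KN_x\ge a\log(1/\gamma)/(8p)$. Summing over $x\in A$ proves (a).

(b) Let $i=s-a-1$. A passage from $A$ to $s$ includes a passage from $i$ to $i+1$. The birth–death hitting-time formula gives
$$H(i,i+1)=\frac{\pi_1+\dots+\pi_i}{\pi_iK_{i,i+1}}\ge\frac{1/2}{\pi_{s-a}/4}=\frac2{\pi_{s-a}}.$$
By (8.4), $\pi_sH(\pi,s)\ge\pi_s/\pi_{s-a}=\gamma^{-a}$. Apply Theorem 2.1.

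(c) Let $K'\in\mathscr B_p$ have all upward probabilities $1/4$ and all downward probabilities $p$. Then $\pi'(A)\le2\gamma^{s-a}\le1/8$. The rows of $K$ and $K'$ with index greater than $s-a$ agree, so the two runs from $s$ can be coupled to agree until they reach $s-a$.

By stationarity and (8.4), $K^k(s,s-a)\le\pi_{s-a}/\pi_s=\gamma^a$ for all $k\ge1$. Thus $s-a$ is reached by time $t$ with probability at most $t\gamma^a$. Exactness under both chains implies
$$1/2\le\mathbb P_K(Z\in A)\le1/8+t\gamma^a+\mathbb P_K(N>t).$$
With $t=\gamma^{-a}/8$ we get $\mathbb P_K(N>t)\ge1/4$, and hence $\mathbb E_KN\ge\gamma^{-a}/32$. □

PROOF OF THEOREM 5.3. Choose $y$ with $\tau_y(K+\theta_*\mathbf 1)=2\tau_y(K)$. For $0\le j\le s$, obtain $w^{(j)}$ from $K$ by adding $\theta_*$ to each edge of $G$ that leaves one of the states $1,\dots,j$. For some $j$,
$$\tau_y(w^{(j)})\ge2^{1/s}\tau_y(w^{(j-1)}).$$
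A tree rooted at $j$ contains no edge leaving $j$. Hence $\tau_j(w^{(j)})=\tau_j(w^{(j-1)})$, and $j\ne y$. It follows that for one of these two vectors, say $w$, the ratio $\tau_y/\tau_j$ differs from its value at $K$ by a factor of at least $2^{1/(2s)}$, in one direction or the other.

Let $K'_e=w_e/(1+s\theta_*)$ for $e\in G$, and put the remaining mass of each row on the diagonal. Then $K'\ge K/(1+s\theta_*)$ entrywise, and $K'\in\mathscr M(G)$.

Take $c_y=1/\tau_y(K)$, $c_j=1/\tau_j(K)$, and all other weights zero. Under $K$ the target gives mass $1/2$ to each of $y$ and $j$. Under $K'$ it gives one of them mass at most $1/(1+2^{1/(2s)})$. Since $\Lambda\ge(1+s\theta_*)^{-N}\ge1-s\theta_*N$, inequality (8.1) yields
$$s\theta_*\,\mathbb E_KN\ge\frac12-\frac1{1+2^{1/(2s)}}=\frac12\tanh\frac{\log2}{4s}\ge\frac1{12s}.\qquad\square$$

PROOF OF PROPOSITION 6.1. The tree $T$ has distribution $\nu$. Given $T$ and $W$, the vector $\hat\pi$ is the distribution of the root after one step of the tree chain of intensity $n$. Unbiasedness therefore follows from $\nu P=\nu$.

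Put $V=W+\mathbf 1_T$. By (3.2), $\mathbb Ef(V)=\mathbb E[\Delta(W)f(W)]/\Delta(nK)$ for $f\ge0$. Let $\mathcal E$ be the set of vectors $v$ with $v_e\ge nK_e/2$ for all $e\in G$. Since $V\ge W$, the Poisson lower-tail bound gives
$$\mathbb P(V\notin\mathcal E)\le s^2e^{-np/8}.$$

Write $\xi_e=W_e/(nK_e)$. Let $T_1,T_2,T_3$ be independent of each other and of $W$, where $T_3$ has distribution $\nu$, and $T_1,T_2$ have distribution $\nu$ conditioned on root $y$. Then
$$\tau_y(W)=\tau_y(nK)\,\mathbb E[\xi^{T_1}\mid W],\qquad \Delta(W)=\Delta(nK)\,\mathbb E[\xi^{T_3}\mid W].$$
Applying Jensen's inequality to $1/\Delta(W)$, we obtain
$$\mathbb E[\hat\pi_y^2;V\in\mathcal E]=\frac{\mathbb E[\tau_y(W)^2/\Delta(W);\,W\in\mathcal E]}{\Delta(nK)}\le\pi_y^2\,\mathbb E\Big[\frac{\xi^{T_1}\xi^{T_2}}{\xi^{T_3}};\,W\in\mathcal E\Big].$$

For fixed trees, the last expectation is a product of factors $\mathbb E[\xi_e^k;\xi_e\ge1/2]$ with $k\in\{-1,0,1,2\}$. Each $\xi_e$ has mean 1 and variance at most $1/(np)$. The factor is therefore at most 1 for $k=0,1$, and at most $1+1/(np)$ for $k=2$. For $k=-1$ it is at most $1+2/(np)$, because the quadratic $1+(1-\xi)+2(1-\xi)^2$ is everywhere positive and is at least $1/\xi$ for $\xi\ge1/2$. Fewer than $s$ edges have $k=2$, and fewer than $s$ have $k=-1$. The product is thus at most $e^{3s/(np)}$.

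Finally, $\hat\pi_y\le1$, and $\pi_y\ge p^{s-1}/s$ as in (4.1). Hence
$$\frac{\operatorname{Var}\hat\pi_y}{\pi_y^2}\le\big(e^{3s/(np)}-1\big)+s^4p^{-2s}e^{-np/8}.$$
For the stated $n$, the first term is at most $3\epsilon^2/16$, and the second is at most $s^4e^{-4s/\epsilon^2}\le\epsilon^2/2$. □
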